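# Sensitivity Analysis of Sojourn Time Quantiles in Jackson Networks: Overtaking, Sign Reversal and #P-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay guarantees are statements about quantiles, and capacity planning asks how these quantiles respond to a change in a service rate. Heidergott and Volk-Makarewicz obtained a single-run estimator of this response for an exponential tandem queue and proposed more general networks as the next step. We study that step for open single-class Jackson networks of single-server first-come first-served queues. First, we prove that the sojourn times along a path are independent only if the path is overtake-free, as Walrand and Varaiya suggested in 1980. Second, we show that a faster server can increase a sojourn time quantile, at any prescribed level. Our main result is that, for every fixed rational level, it is #P-hard to decide whether the derivative of the quantile with respect to a given service rate is positive. This holds for feed-forward networks in which no customer visits more than four nodes. For the same networks, it is #P-hard to compute the quantile, the distribution function or the variance of the sojourn time to a prescribed number of digits.

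## 1 Introduction

Let $T$ be the time that a customer spends in a stationary queueing network, and let $F$ be its distribution function. In our networks $F$ has a positive density $f$ on $(0,\infty)$, so the quantile at level $\alpha\in(0,1)$ is

$$q_\alpha=F^{-1}(\alpha).$$

A service level agreement is typically an upper bound on $q_\alpha$. An operator who misses the bound wants to know which server to speed up, and so needs the derivatives of $q_\alpha$ with respect to the service rates.

Jackson networks look like the easy case. The queue lengths have a product-form law, the time spent at each node is exponential, and $\mathbb E[T]$ is an explicit decreasing function of every service rate. We show that quantiles behave very differently once customers can overtake one another. Their sensitivities can have the wrong sign, and deciding the sign is as hard as computing a permanent.

Section 2 introduces the model and states the results, and Section 3 relates them to earlier work. Section 4 analyses the joint law of the sojourn times. The sign of the sensitivity is studied in Section 5 and its complexity in Section 6. Two technical proofs are given in the Appendix.

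## 2 Quantile Sensitivity Analysis of Sojourn Times

All networks in this paper satisfy the following conditions.

**(A1)** *There are finitely many nodes and one customer class. Node $i$ has an infinite buffer, one first-come first-served exponential server of rate $\mu_i$, and external Poisson arrivals of rate $\nu_i\ge0$. After service at $i$ a customer moves to $j$ with probability $p_{ij}$ and leaves with probability $p_{i0}$. Arrivals, services and routing are independent, and every customer eventually leaves.*

**(A2)** *The solution of $\lambda_j=\nu_j+\sum_i\lambda_ip_{ij}$ satisfies $0<\lambda_i<\mu_i$ for all $i$.*

Put $\rho_i=\lambda_i/\mu_i$ and $\gamma_i=\mu_i-\lambda_i$. The network is *feed-forward* if the graph with arcs $\{(i,j):p_{ij}>0\}$ is acyclic. A *path* is a sequence $P=(i_1,\dots,i_m)$ with all $p_{i_ki_{k+1}}>0$. It is a *route* if also $\nu_{i_1}>0$ and $p_{i_m0}>0$.

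We use three classical facts [12]. The stationary queue lengths have law $\pi=\bigotimes_i\pi_i$, where $\pi_i(n)=(1-\rho_i)\rho_i^n$. The time-reversed process is a Jackson network with the same service rates, routing probabilities $\lambda_jp_{ji}/\lambda_i$ from $i$ to $j$, and external rates $\lambda_ip_{i0}$. Finally, a customer following a given path finds the other customers distributed according to $\pi$ at each of his arrivals.

Tag a customer who follows $P$, and let $S_k$ be his sojourn time at $i_k$. Then $S_k$ is exponential with rate $\gamma_{i_k}$. Let $F_P$ be the distribution function of $T_P=S_1+\dots+S_m$, and let $F_P^0$ be the one obtained by treating the $S_k$ as independent. Averaging $F_P$ over the route of an arriving customer gives $F$. Averaging $F_P^0$ gives an explicit phase-type distribution function $F^0$.

For a positive arrival or service rate $\theta$, implicit differentiation gives

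$$\partial_\theta q_\alpha=-\frac{\partial_\theta F(q_\alpha)}{f(q_\alpha)}.\tag{1}$$

Heidergott and Volk-Makarewicz [10] estimate $1/f(q_\alpha)$ by a spacing of order statistics. Their estimator needs no re-simulation when $\partial_\theta F$ is available as a formula. They carry this out for a tandem queue, where $F=F^0$, and remark that the argument extends to more general feed-forward exponential networks. We ask how far it extends, and whether another efficiently computable formula can replace $F^0$ beyond that point.

Our contributions are as follows.

- The sojourn times along a path are independent if and only if the path is overtake-free (Theorem 4.1). Moreover, $F=F^0$ if and only if the network is feed-forward and no two nodes are joined by two different paths (Corollary 4.1).
- For every $\alpha$ there is a feed-forward network with five nodes in which increasing one service rate increases $q_\alpha$ by more than 3% (Theorem 5.1).
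- For every fixed rational $\alpha$, it is #P-hard to decide whether $\partial_{\mu_i}q_\alpha>0$ in feed-forward networks whose routes have at most four nodes. It is also #P-hard to compute $q_\alpha$, $F(t)$ or $\mathrm{Var}(T)$ to $N$ digits, with $N$ given in unary (Theorem 6.1).

## 3 Discussion of the Literature

Simulation estimators of quantile sensitivities have been based on sample path derivatives [11], kernel smoothing [14], conditioning [7] and measure-valued differentiation [10]. That work concerns statistical error. We are concerned with the quantity being estimated.

Walrand and Varaiya [20] and Melamed [16] proved that sojourn times are independent along overtake-free paths. Burke [2] had found dependence in multi-server tandem queues. Simon and Foley [18], making an argument of Mitrani rigorous, found it in a three-node network of single servers. For that network, Foley and Kiessler [6] proved positive correlation, and Fayolle, Iasnogorodski and Mitrani [5] reduced the sojourn time law to a boundary value problem. On the basis of examples, [20] suggests that absence of overtaking is necessary for independence when there is one customer class. We know of no earlier proof for general networks. The survey [1] describes the attempts to find the sojourn time law in the presence of overtaking. Theorem 6.1 gives a complexity-theoretic obstruction to a general solution.

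Extra capacity is known to be harmful in some networks with selfish routing [3] and some multiclass priority networks [4]. Dependence between service times at different stations can make the delay tail heavier than that of the bottleneck [13]. Our example has fixed routing, one class and independent service times.

Hardness results are known for PERT networks [9] and for general constrained random walks [8]. We are not aware of one for sojourn times in Jackson networks. Our reduction starts from Valiant's theorem [19] that computing the permanent of a 0–1 matrix is #P-hard, and it uses the interpolation technique customary in counting complexity. We also borrow the representation of a Jackson network by shift operators from Massey [15], and the idea of expanding in the arrival rate from light-traffic theory [17].

## 4 Distributional Analysis

We begin with regularity properties, which also justify (1). The proof is in the Appendix. Throughout, $\Lambda=\sum_i(\nu_i+\mu_i)$.

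**Lemma 4.1** *The functions $F$ and $F_P$ extend to entire functions of $t$ whose $k$-th derivatives at $0$ are bounded by $(2\Lambda)^k$. They are jointly analytic in $t$ and the positive rates, and their densities lie in $(0,\Lambda]$ for $t>0$. For a fixed network with rational data and a fixed bounded interval of values of $t$, one can compute $\partial_{\mu_i}F(t)$ to within $2^{-N}$ in time polynomial in $N$.*

### 4.1 Main Analysis

Let $P=(i_1,\dots,i_m)$ have distinct nodes. A *bypass* of $P$ of length $r\geq1$ is a path $(i_k,j_1,\dots,j_{r-1},i_l)$ with $l\ge k+2$ whose interior nodes are not on $P$. A path is *overtake-free* if its nodes are distinct and it has no bypass. For distinct nodes, this is the usual condition that every path from $i_k$ to $i_l$, $k<l$, visits $i_{k+1}$.

We call the stay of the tagged customer at $i_k$ *stage $k$*, and we count the other customers in *registers*. A node outside $P$ has one register. Node $i_l$ has two: $l^-$ counts customers who joined it before the tagged customer, and $l^+$ those who joined after him. During stage $k$, arrivals at $i_l$ enter $l^+$ if $l\le k$ and $l^-$ otherwise. Services at $i_l$ draw from $l^+$ if $l<k$ and from $l^-$ otherwise.

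For a summable signed measure $\varphi$ on a register of node $i$, let $(U\varphi)(n)=\varphi(n-1)$, with $\varphi(-1)=0$, and $(D\varphi)(n)=\varphi(n+1)$. Define the bounded operators

$$b=U-I,\qquad c=\mu_iD-\lambda_iI.$$

The operator $b$ compares a system holding one extra customer with the nominal system, as in the measure-valued derivative of a Poisson law. Write $\langle\varphi\rangle$ for total mass. From $DU=I$ and $D\pi_i=\rho_i\pi_i$ we obtain

$$\langle b\varphi\rangle=0,\qquad c\pi_i=0,\qquad\langle cb\pi_i\rangle=\gamma_i,\tag{2}$$

$$\delta_0=\Big(I-\frac{\lambda_i}{\gamma_i}b\Big)\pi_i,\qquad\mu_i\varphi(0)=\gamma_i\Big\langle\Big(I-\frac{c}{\gamma_i}\Big)\varphi\Big\rangle,\tag{3}$$

where $\delta_0$ is the unit mass at zero. Let $\Pi$ be the product measure that assigns $\pi_i$ to each register of node $i$. Set

$$L_k=\sum_{i,j}p_{ij}b_jc_i-\sum_{i\ne i_k}b_ic_i+c_{k^-}+\lambda_{i_k}b_{k^+}.\tag{4}$$

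Here $b_j$ acts on the register that receives arrivals at $j$ in stage $k$, and $c_i$ on the register served at $i$ in stage $k$.

**Lemma 4.2** *If the nodes of $P$ are distinct, then $(S_1,\dots,S_m)$ has density $g(s)\prod_k\gamma_{i_k}e^{-\gamma_{i_k}s_k}$, where*

$$g(s)=\Big\langle\prod_k\Big(I-\frac{c_{k^-}}{\gamma_{i_k}}\Big)\,e^{s_mL_m}\cdots e^{s_1L_1}\prod_k\Big(I-\frac{\lambda_{i_k}}{\gamma_{i_k}}b_{k^+}\Big)\Pi\Big\rangle.\tag{5}$$

**Proof:** We compute the forward generator of the registers in stage $k$, killed when the stage ends. External arrivals contribute $\sum_j\nu_jb_j$. A node $i\ne i_k$ contributes

$$\mu_i\Big(\sum_jp_{ij}U_j+p_{i0}I-U_i\Big)D_i=\Big(\sum_jp_{ij}b_j-b_i\Big)(c_i+\lambda_iI).$$

The server at $i=i_k$ is always busy, and a completion ends the stage if $k^-$ is empty. It therefore contributes

$$\Big(I+\sum_jp_{ij}b_j\Big)(c_{k^-}+\lambda_iI)-\mu_iI.$$

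By the traffic equations, these contributions add up to $L_k-\gamma_{i_k}I$.

Stage $k$ ends at rate $\mu_{i_k}$ when $k^-$ is empty. This register is not used afterwards, so its evaluation at zero may be postponed to the end. Initially the plus registers are empty and the others have law $\pi$. Now apply (3). □

**Theorem 4.1** *For every path $P$ the following are equivalent:*

*(i) $S_1,\dots,S_m$ are independent;*

*(ii) $F_P=F_P^0$;*

*(iii) $P$ is overtake-free.*

*If (iii) fails, then $F_P(t)-F_P^0(t)=Ct^h+O(t^{h+1})$ as $t\downarrow0$, for some $C>0$ and some integer $h\ge m$.*

**Proof:** Suppose first that $P$ repeats a node. Drive the network by Poisson clocks of total rate $\Lambda$. More than $m$ epochs occur in $[0,t]$ with probability $O(t^{m+1})$. With at most $m$ epochs, the tagged customer finishes exactly when all nodes of $P$ are initially empty and the epochs are his $m$ services. Hence

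$$F_P(t)=\prod_{k=1}^m\mu_{i_k}\prod_{i\in\{i_1,\dots,i_m\}}(1-\rho_i)\,\frac{t^m}{m!}+O(t^{m+1}).$$

In $F_P^0$ the factor $1-\rho_i$ appears once for each visit to $i$, so its leading coefficient is strictly smaller.

Now let the nodes be distinct. Expand the products and exponentials in (5) into an absolutely convergent sum of words, read chronologically from right to left. A word has four kinds of factors:

- *sources* $b_{k^+}$;
- *sinks* $c_{k^-}$;
- *loops* $bc$, acting on one register;
- *transfers* $b_jc_i$, acting on two different registers.

The empty word contributes $1$. The mass of any word factorizes over the registers. By (2), it vanishes unless, on every register that the word touches, the earliest letter is $b$ and the latest is $c$.

Consider a nonempty word of nonzero mass. Its earliest factor must be a source, so it touches a plus register. The latest letter on that register is a $c$, and it belongs to a transfer, because loops end with $b$ and sinks act only on minus registers. This transfer puts a $b$ on another register. Unless that is a minus register, its latest letter belongs to a later transfer, for the same reason. Continuing, we reach a minus register after finitely many steps.

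Keep the part of this chain that starts at its last plus register. It leads from some $k^+$, through nodes outside $P$, to some $l^-$. Transfers out of $k^+$ occur only after stage $k$, and transfers into $l^-$ only before stage $l$. Thus $l\ge k+2$, and the chain is a bypass.

If there is no bypass, then $g\equiv1$, so (iii) implies (i). Clearly (i) implies (ii).

Otherwise, let $r$ be the minimal length of a bypass. Each transfer carries one power of $s$, so every nonempty word of nonzero mass has degree at least $r$. If its degree is $r$, the exponentials supply exactly the $r$ transfers of a shortest bypass $(i_k,j_1,\dots,j_{r-1},i_l)$, in order. The interior nodes are distinct by minimality. The two outer products in (5) must supply the source on $k^+$ and the sink on $l^-$. They supply nothing else, since a register with a single letter has mass zero.

By (2), such a word has weight

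$$\Big(-\frac{\lambda_{i_k}}{\gamma_{i_k}}\Big)\gamma_{i_k}\cdot p_{i_kj_1}\gamma_{j_1}\cdots\gamma_{j_{r-1}}p_{j_{r-1}i_l}\cdot\Big(-\frac1{\gamma_{i_l}}\Big)\gamma_{i_l}>0,$$

where the middle product is $p_{i_ki_l}$ if $r=1$. The transfers may be distributed in any way over stages $k+1,\dots,l-1$. The multinomial theorem gives

$$g(s)=1+\sum\lambda_{i_k}p_{i_kj_1}\gamma_{j_1}\cdots\gamma_{j_{r-1}}p_{j_{r-1}i_l}\frac{(s_{k+1}+\dots+s_{l-1})^r}{r!}+O(|s|^{r+1}),$$

where the sum runs over the shortest bypasses. Integrating the density over $\{s_1+\dots+s_m\le t\}$ proves the last assertion with $h=m+r$. In particular, (ii) implies (iii). □

**Corollary 4.1** *We have $F=F^0$ if and only if the network is feed-forward and no two nodes are joined by two different paths. In every other network, for all $\alpha$ outside a set with no accumulation point in $(0,1)$, some arrival or service rate $\theta$ satisfies $\partial_\theta F(q_\alpha)\ne\partial_\theta F^0(q_\alpha)$.*

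**Proof:** Under the graph condition every route is overtake-free, so $F=F^0$.

Conversely, every path extends to a route. A cycle therefore yields a route with a repeated node. In an acyclic graph, two different paths with common ends yield two different paths with common ends and disjoint interiors. Extend the longer one to a route. By acyclicity, the other is a bypass of it.

So if the graph condition fails, some route is not overtake-free. Let $h$ be the least exponent in Theorem 4.1 among such routes. Routes with more than $h$ nodes contribute $O(t^{h+1})$ in total to $F$ and to $F^0$. The remaining routes are finite in number, and they give $F-F^0$ a positive coefficient at $t^h$.

Finally, multiplying all rates by a constant rescales time. Hence $\sum_\theta\theta\,\partial_\theta(F-F^0)(t)=t(F-F^0)'(t)$. The right-hand side is analytic and not identically zero, so its zeros are isolated. □

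### 4.2 Paths with Three Nodes

Let $P=(o,w,d)$ have distinct nodes. The *reduced network* is obtained by deleting $w$, letting the customers routed to $w$ leave, and adding $\lambda_wp_{wj}$ to each $\nu_j$. The remaining nodes keep their values of $\lambda_i$.

**Lemma 4.3** *One can construct $(S_1,S_2,S_3)$ together with a stationary queue length process $X$ of the reduced network so that $S_2$ is independent of $X$ and, given $(X,S_2)$, the variables $S_1$ and $S_3$ are independent with laws $\mathrm{Erlang}(X_o(0)+1,\mu_o)$ and $\mathrm{Erlang}(X_d(S_2)+1,\mu_d)$.*

**Proof:** Apply (4) to the one-node path $(o)$. Every term containing a $c$ vanishes by (2), and $e^{s\lambda_ob}\delta_0$ is a Poisson law. So, given $S_1=s$, the tagged customer leaves a $\mathrm{Poisson}(\lambda_os)$ number of customers behind at $o$, and the other queues are independent with laws $\pi_i$. By Bayes' formula, the state $\eta$ at that moment has law $\pi$, and given $\eta$ the law of $S_1$ is $\mathrm{Erlang}(\eta_o+1,\mu_o)$.

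The number ahead of him at $w$ is geometric and independent of the rest. Thus, until he leaves, each completion at $w$ is that of another customer with probability $\rho_w$, independently of the past. By Poisson thinning, these customers form a Poisson stream of rate $\lambda_w$, stopped at an independent exponential time $S_2$ of rate $\gamma_w$. Customers who reach $w$ meanwhile stay behind him. The other nodes therefore evolve as the stationary reduced network, and he finds $X_d(S_2)$ customers at $d$. □

By stationarity, $X_d(S_2)$ is independent of $S_2$. Consequently

$$\mathrm{Var}(T_P)=\gamma_o^{-2}+\gamma_w^{-2}+\gamma_d^{-2}+\frac{2}{\mu_o\mu_d}\mathrm{Cov}\big(X_o(0),X_d(S_2)\big).\tag{6}$$

## 5 The Sign of the Sensitivity

Let $\mathcal P(\mu)$ be the network with nodes $o,u,w,d$, external arrivals of rate $1$ at $o$ only, and

$$\mu_o=\mu_d=4,\quad\mu_w=9,\quad\mu_u=\mu,$$
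$$p_{ou}=0.99,\quad p_{ow}=0.01,\quad p_{ud}=1,\quad p_{wd}=0.001.$$

Customers who are not routed onwards leave. The routes are $(o,u,d)$, $(o,w)$ and $(o,w,d)$, and we have $\gamma_o=3$ and $\gamma_w=8.99$.

A customer who has waited long at $o$ leaves a long queue behind him. If $u$ is fast, this queue can pass him while he is at $w$ and delay him at $d$. A slow server at $u$ protects him.

**Lemma 5.1** *In $\mathcal P(4)$ we have $\mathbb E[e^{\tau T}]<\infty$ for every $\tau<3$.*

**Proof:** We may assume $2<\tau<3$. The route $(o,w)$ is overtake-free with rates $3$ and $8.99$, so it has a finite moment.

For the route $(o,u,d)$, generate services by Poisson clocks that carry routing marks. Replace the stream from $w$ to $d$ by all epochs of the clock at $w$ that are marked $d$. This only adds arrivals at $d$, so it cannot shorten the sojourn time of the tagged customer. The new stream is Poisson with rate $0.009$ and independent of $o$ and $u$. In the resulting Jackson network the route is overtake-free, with rates $3$, $3.01$ and $3.001$.

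For $P=(o,w,d)$, put $z=4/(4-\tau)\in(2,4)$. By Lemma 4.3,

$$\mathbb E[e^{\tau T_P}]=z^2\int_0^\infty\gamma_we^{-(\gamma_w-\tau)s}\,\mathbb E\big[z^{X_o(0)+X_d(s)}\big]\,ds.\tag{7}$$

Let $G$ be the generator of $X$, and set $V_1(\eta)=2^{\eta_u}z^{\eta_d}$ and $V_2(\eta)=2^{\eta_u}$. Relative to $V_1$, the contributions to $GV_1$ are at most $4$ from services at $o$, at most $4(z/2-1)\le4$ from services at $u$, and at most $3\cdot10^{-5}$ from external arrivals at $d$. Services at $d$ contribute $4(1/z-1)=-\tau$, except when $\eta_d=0$, in which case $V_1=V_2$. Hence

$$GV_1\le(8.1-\tau)V_1+3V_2,\qquad GV_2\le4V_2.$$

For $V=V_1+3V_2$ this gives $GV\le(8.1-\tau)V$. By Dynkin's formula and Fatou's lemma,

$$\mathbb E\big[z^{X_o(0)+X_d(s)}\big]\le e^{(8.1-\tau)s}\,\mathbb E\big[z^{X_o(0)}V(X(0))\big].$$

The last expectation is finite because all loads are at most $1/4$. Since $\gamma_w>8.1$, the integral (7) converges. □

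**Lemma 5.2** *In $\mathcal P(13)$ we have $\mathbb P(T>t)\ge e^{-2.9t}$ for all sufficiently large $t$.*

**Proof:** We apply Lemma 4.3 to $P=(o,w,d)$. Fix $\varepsilon\in(0,1)$ and let $s\to\infty$ through the integers. The event that $(X_o,X_u,X_d)(0)=(11s,0,0)$ and $S_2\in[s,s+1]$ has probability

$$\exp\{-(11\log4+8.99)s+O(1)\}.$$

Start $X$ in this state and change the measure on $[0,s+1]$. Under the new measure the clock at $o$ has rate $12$ with all marks equal to $u$, and the clock at $d$ has rate $1$. By the law of large numbers, $o$ then serves $12s+o(s)$ customers by time $s$, node $u$ holds $o(s)$ of them because $13>12$, and $d$ serves at most $s+o(s)$. So, with probability tending to one, $X_d\ge(11-\varepsilon)s$ throughout $[s,s+1]$. The log-likelihood ratio of the new measure to the old, divided by $s$, converges in probability under the new measure to

$$J=\Big(12\log\frac{12}{3.96}-8\Big)+(3-\log4).$$

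Under the original measure the same event therefore has probability at least $e^{-Js-o(s)}$.

An $\mathrm{Erlang}(k+1,4)$ variable exceeds $k$ with probability at least $e^{-4k}(4k)^k/k!=e^{-(3-\log4)k-o(k)}$. Applying this to $S_1$ and $S_3$ yields $\mathbb P(T_P>(23-\varepsilon)s)\ge e^{-Cs-o(s)}$, where

$$C=11\log4+8.99+J+22(3-\log4)=69.99-12\log1.32<66.66.$$

The route has positive probability, $\varepsilon$ is arbitrary, and $66.66/23<2.9$. □

**Theorem 5.1** *(i) For all $\alpha$ sufficiently close to $1$, the quantile $q_\alpha$ in $\mathcal P(13)$ is more than $1.03$ times that in $\mathcal P(4)$.*

*(ii) For every $\alpha\in(0,1)$ there is a feed-forward network with five nodes in which increasing one service rate increases $q_\alpha$ by more than 3%.*

*(iii) There is a rational $\mu_*\in(4,13)$ such that the function $\phi(t)=\partial_{\mu_u}F(t)$ of $\mathcal P(\mu_*)$ changes sign at some $t_*>0$.*

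**Proof:** Write $F^{[\mu]}$ for the distribution function in $\mathcal P(\mu)$. Since $2.9\cdot1.03<3$, the two lemmas give

$$F^{[4]}(t)>F^{[13]}(1.03\,t)\quad\text{for all large }t.\tag{8}$$

This proves (i).

For (ii), choose $t$ so that (8) holds and both sides exceed $\alpha$. Choose $\beta<1$ with $\beta F^{[13]}(1.03t)<\alpha<\beta F^{[4]}(t)$. Add an isolated node $e$ that receives a fraction $1-\beta$ of all customers. If $\gamma_e$ is small enough, then $q_\alpha<t$ for $\mu=4$ and $q_\alpha>1.03t$ for $\mu=13$.

For (iii), inequality (8) gives $F^{[4]}(t)>F^{[13]}(t)$ for some $t$. By the mean value theorem and continuity, $\phi(t)<0$ for some rational $\mu_*\in(4,13)$. On the other hand, $F_{(o,w)}$ does not depend on $\mu$, and each three-node route has $F_P(t)=\prod_k\gamma_{i_k}t^3/6+O(t^4)$. Hence $\phi(t)=0.99\,\gamma_o\gamma_dt^3/6+O(t^4)$, which is positive for small $t$. As $\phi$ is analytic, it has an isolated zero at which it changes sign. □

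**Remark 5.1** *The constants were chosen so that they can be checked by hand. The route $(o,w,d)$ is rare, and the levels obtained in (i) are extremely close to $1$. We make no claim about the size of the effect in networks met in practice.*

## 6 Complexity Analysis

Networks are given by rational data in binary. To *compute* a real number means to return it to within $2^{-N}$, where $N$ is given in unary. All reductions are polynomial-time Turing reductions. We first encode a permanent in the correlation of two queues, then pass to sojourn times, and finally to the sign of a sensitivity.

### 6.1 Encoding the Permanent

Let $A$ be an $n\times n$ matrix with entries in $\{0,1\}$. We may assume that it has no zero column. Choose a prime $\mathfrak p\in(n,2n]$ and put $\delta=n+\mathfrak p$.

For $0<x\le1/2$ and $\gamma\ge1$, the network $\mathcal N(x,\gamma)$ has nodes $o,w,d,u_1,\dots,u_n,v_1,\dots,v_n$. External arrivals occur at $o$ only, at rate $x$, and

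$$\mu_o=\mu_d=\delta,\qquad\mu_{u_i}=\mu_{v_j}=1,\qquad\mu_w=x/2+\gamma,$$
$$p_{ow}=\frac12,\qquad p_{ou_i}=\frac1{2n},\qquad p_{u_iv_j}=\frac{A_{ij}}n,\qquad p_{v_jd}=p_{wd}=1.$$

Customers who are not routed onwards leave. Note that $\gamma_w=\gamma$. For the rest of this section $P=(o,w,d)$.

The reduced network has generator $G_x=G_0+xG_1$. Here $G_0$ describes the services, and $G_1$ describes arrivals of rate $1$ at $o$ and rate $1/2$ at $d$. Let $\pi^x$ be its stationary law, and regard $\eta_d$ as a function of the state. Define

$$\psi_k(x)=\sum_\eta\pi^x(\eta)\,\eta_o\,(G_x^k\eta_d)(\eta),\qquad a_k=[x^n]\,\psi_k(x),$$

where $[x^n]$ denotes the $n$-th Taylor coefficient at zero.

The function $\psi_0$ is an explicit product of two means. For $k\ge1$, induction shows that $G_x^k\eta_d$ depends only on the numbers $\min(\eta_i,k)$. All loads are proportional to $x$, and $\rho_o=x/\delta$. Hence $(1-x/\delta)\psi_k(x)$ is a polynomial of degree at most $(2n+3)k+1$.

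**Lemma 6.1** *Let $K=(7n+1)(5n+1)$. Then $\operatorname{per}(A)$ is a linear combination of $a_0,\dots,a_{K-1}$ with rational coefficients that can be computed exactly in polynomial time.*

**Proof:** Consider the formal series $\hat a(\zeta)=\sum_ka_k\zeta^{-k-1}$. With $\mathcal R=(\zeta-G_0)^{-1}$ and $\pi^{(r)}=[x^r]\pi^x$, the resolvent expansion gives

$$\hat a(\zeta)=\sum_{r+l=n}\sum_\eta\pi^{(r)}(\eta)\,\eta_o\,\big(\mathcal R(G_1\mathcal R)^l\eta_d\big)(\eta).\tag{9}$$

The measure $\pi^{(r)}$ is supported on states with at most $r$ customers.

Let $e(\eta)$ be the total service rate in state $\eta$. Expanding each $\mathcal R$ over service completions writes (9) as a sum over *histories*. A history is a sequence of states in which each step is a service completion or one of the $l$ steps of $G_1$. A step of $G_1$ either adds a customer or repeats the state. Each state $\eta$ in the sequence contributes a factor $(\zeta+e(\eta))^{-1}$, and no other factor depends on $\zeta$.

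A history involves at most $n$ customers, each served at most four times. It therefore has at most $5n+1$ states, and the sum is finite. Each $e(\eta)$ is an integer in $[0,7n]$. It follows that

$$\hat a(\zeta)\prod_{e=0}^{7n}(\zeta+e)^{5n+1}$$

is a polynomial of degree less than $K$, whose coefficients are explicit linear combinations of $a_0,\dots,a_{K-1}$. The same is then true of the coefficient of $(\zeta+n)^{-n-1}$ in the Laurent expansion of $\hat a$ at $-n$. We now identify this coefficient.

Since $\delta>n$, a state of a history has $e(\eta)=n$ exactly when $n$ customers occupy $n$ distinct nodes among the $u_i$ and $v_j$. Call such a state *spread*. When a spread state first occurs, all steps of $G_1$ have been used as arrivals. Between two spread states, every step moves a customer from some $u_i$ to some $v_j$. A history thus contains at most $n+1$ spread states.

Let $\mathbf u$ be the state with one customer at each $u_i$, and $\mathbf v$ the state with one at each $v_j$. A history has $n+1$ spread states exactly when it passes from $\mathbf u$ to $\mathbf v$ in $n$ steps. Such a passage is an ordered perfect matching of $A$. There are $n!\operatorname{per}(A)$ of them, and each has rate product $n^{-n}$.

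It remains to sum over what precedes and what follows the passage. Let $h(k,j)$ be the rational functions of $\zeta$ defined by

$$(\zeta+k+\delta1_{j>0})\,h(k,j)=j+k\,h(k-1,j+1)+\delta1_{j>0}\,h(k,j-1).\tag{10}$$

This is the resolvent equation for the length $j$ of a queue with service rate $\delta$, which $k$ further customers are yet to join, each at rate $1$. The continuations from $\mathbf v$, including the factor of $\mathbf v$, sum to $(\mathcal R\eta_d)(\mathbf v)=h(n,0)$.

Let $G_x^*$ be the time-reversed generator. The initial segments, including the factor of $\mathbf u$, sum to

$$[x^n]\sum_\eta\pi^x(\eta)\eta_o(\zeta-G_x)^{-1}(\eta,\mathbf u)=[x^n]\,\pi^x(\mathbf u)\big((\zeta-G_x^*)^{-1}\eta_o\big)(\mathbf u).$$

We have $\pi^x(\mathbf u)=(x/(2n))^n(1+O(x))$. In the reversed network the external rates are proportional to $x$, and customers go from $u_i$ to $o$ and then leave. This sum therefore equals $(2n)^{-n}h(n,0)$.

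By (10), $h(n,0)=n\,h(n-1,1)/(\zeta+n)$. Let $\kappa$ be the value of $n\,h(n-1,1)$ at $\zeta=-n$. We conclude that

$$\lim_{\zeta\to-n}(\zeta+n)^{n+1}\hat a(\zeta)=\frac{\kappa^2\,n!}{(2n^2)^n}\operatorname{per}(A).\tag{11}$$

The number $\kappa$ can be computed from (10) in polynomial time. To finish, we show that it is nonzero. Expand $h(n-1,1)$ over the paths of the recursion. At $\zeta=-n$, the denominator of a state $(k,j)$ is $k-n$ if $j=0$ and $k+\mathfrak p$ if $j>0$, where $0\le k<n$. None of these vanishes. The only ones divisible by $\mathfrak p$ belong to $(0,1),\dots,(0,n)$, and they equal $\mathfrak p$. Exactly one nonzero term contains all $n$ of them, namely that of the path

$$(n-1,1),(n-2,2),\dots,(0,n),(0,n-1),\dots,(0,1).$$

Its numerator $(n-1)!\,\delta^{n-1}$ is prime to $\mathfrak p$. Hence $\kappa$ has $\mathfrak p$-adic valuation $-n$, and (11) determines $\operatorname{per}(A)$. □

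### 6.2 From Queue Lengths to Sojourn Times

The following interpolation bound is proved in the Appendix.

**Lemma 6.2** *Let $\Psi(y)=\sum_k\Psi_ky^k$ with $|\Psi_k|\le B^k$, where $B\geq 1$ is an integer. Given the values of $\Psi$ at $j/(32BM)$, $1\le j\le M$, to within $32^{-M}$, polynomial interpolation yields each $\Psi_k$ with $k<M$ to within $3(32B)^k2^{-M}$.*

**Lemma 6.3** *Computing $\operatorname{per}(A)$ reduces to computing $\mathrm{Var}(T_P)$, and also to computing $F_P(t)$, in networks $\mathcal N(x,\gamma)$ with $1/x$ and $\gamma$ bounded by a polynomial in $n$.*

**Proof:** The total rate of the reduced network is at most $9n$, and its mean queue lengths are at most $1$. So $|\psi_k(x)|\le B^k$ with $B=18n$. For $\gamma>B$,

$$\mathbb E[X_o(0)X_d(S_2)]=\int_0^\infty\gamma e^{-\gamma s}\sum_k\psi_k(x)\frac{s^k}{k!}\,ds=\sum_k\psi_k(x)\gamma^{-k}.$$

By (6), the left-hand side can be computed from $\mathrm{Var}(T_P)$. Lemma 6.2, with $y=1/\gamma$, then gives $\psi_0(x),\dots,\psi_{K-1}(x)$ to any polynomial number of digits.

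Do this for $x=j/(2M')$, $1\le j\le M'$, where $M'=(2n+3)K+2$. Interpolating the polynomials $(1-x/\delta)\psi_k(x)$ gives $a_1,\dots,a_{K-1}$, and $a_0$ is explicit. Lemma 6.1 gives the permanent. These last steps are linear maps whose coefficients have polynomially many bits. Polynomial precision therefore suffices to obtain the integer $\operatorname{per}(A)$ by rounding.

Now suppose that $F_P$ can be computed. In these networks $\Lambda$ is polynomially bounded, so Lemmas 4.1 and 6.2 give the Taylor coefficients of $F_P$ at zero. We have

$$\mathbb E[T_P^2]=\int_0^\infty2t\,(1-F_P(t))\,dt,\qquad1-F_P(t)\le3e^{-t/3}.$$

For accuracy $2^{-N}$, cut the integral at $t_0=O(N)$ and the Taylor series after $O(\Lambda t_0+N)$ terms. This computes $\mathrm{Var}(T_P)$. □

Next we remove the conditioning on the route. The device is to put $w$ in heavy traffic while keeping $\gamma_w$ fixed. A tagged customer then passes through $w$ as before, while disturbances hardly pass through it at all.

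**Lemma 6.4** *Computing $F_P(t)$ in $\mathcal N(x,\gamma)$ reduces to computing $F(t)$ in feed-forward networks whose routes have at most four nodes. Likewise, computing $\mathrm{Var}(T_P)$ reduces to computing $\mathrm{Var}(T)$ in such networks.*

**Proof:** Put $\xi=x/2$ and let $R\ge2$ be an integer. Obtain $\mathcal N_R$ from $\mathcal N(x,\gamma)$ by setting

$$\nu_w=(R-1)\xi,\qquad\mu_w=R\xi+\gamma,\qquad p_{wd}=1/R.$$

Neither $\gamma_w$ nor the reduced network changes, so $F_P$ is unchanged by Lemma 4.3. Obtain $\mathcal N_R'$ from $\mathcal N_R$ by letting the customers routed from $o$ to $w$ leave instead, and raising $\nu_w$ to $R\xi$. The two networks have the same stationary law.

We claim that, for each route $(o,u_i,v_j,d)$, the distribution functions in the two networks differ at $t$ by at most

$$\varepsilon_R(t)=C(1+t)^2R^{-3/2},\tag{12}$$

where $C$ is polynomial in $n$, $\gamma$ and $1/x$.

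Couple the networks by using the same initial state, service clocks, routing marks and external arrivals, with an additional Poisson stream of rate $\xi$ into $w$ in $\mathcal N_R'$. The nodes $o,u_i,v_j$ evolve identically. Call a service epoch at $w$ *discordant* if exactly one of the two queues $X_w,X_w'$ is empty. Node $d$ also evolves identically until a discordant epoch carries the mark $d$.

Let $Y_1$ count the epochs in $[0,t]$ of the service clock at $o$ and of the additional stream. The distance $|X_w-X_w'|$ can increase only at these epochs, by one, and it decreases by one at each discordant epoch. So there are at most $Y_1$ discordant epochs in $[0,t]$.

Let $Y_2$ be the maximum over $s\le t$ of the number of service epochs at $w$ minus the number of common external arrivals at $w$ in $[0,s]$. There is no discordant epoch in $[0,t]$ unless $X_w(0)\le Y_2$. The variables $X_w(0),Y_1,Y_2$ are independent, and each atom of $X_w(0)$ is at most $\gamma/(R\xi)$. Doob's inequality gives

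$$\mathbb E[Y_2]\le(\xi+\gamma)t+2\sqrt{(2R\xi+\gamma)t}.$$

The marks at $w$ are independent of the clocks and of both queues at $w$. The probability that a discordant epoch in $[0,t]$ is marked $d$ is therefore at most

$$\frac1R\,(\delta+\xi)t\,\frac{\gamma(1+\mathbb E[Y_2])}{R\xi}.$$

This proves (12).

Let $F_R$ and $F_R'$ be the distribution functions of $T$ in the two networks. Their total external rates are $(R+1)\xi$ and $(R+2)\xi$. The route $P$ carries traffic $\xi/R$ in the first network and none in the second. The four-node routes carry the same traffic in both, at most $\xi$ in total. All other routes have at most two nodes, so their laws are explicit by Theorem 4.1. Hence

$$\big|R(R+1)F_R(t)-R(R+2)F_R'(t)-E_R(t)-F_P(t)\big|\le R\,\varepsilon_R(t),\tag{13}$$

where $E_R$ is an explicit linear combination of the distribution functions of the short routes. The right-hand side is $C(1+t)^2R^{-1/2}$, so an $R$ with polynomially many bits suffices.

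For second moments, note that the tail of each four-node route is at most $4e^{-t/8}$ in both networks. In (13) we may thus replace $\varepsilon_R(t)$ by $\varepsilon_R(t)^{5/6}(4e^{-t/8})^{1/6}$. Passing to tails and integrating against $2t\,dt$ gives the corresponding relation between second moments, with error $O(CR^{-1/4})$. All means are explicit, so the claim for variances follows. □

### 6.3 The Main Result

**Theorem 6.1** *Fix a rational $\alpha\in(0,1)$. Each of the following problems is #P-hard for feed-forward networks that satisfy* **(A1)** *and* **(A2)** *and whose routes have at most four nodes:*

*(i) given a node $i$, decide whether $\partial_{\mu_i}q_\alpha>0$;*

*(ii) compute $q_\alpha$;*

*(iii) given a rational $t>0$, compute $F(t)$;*

*(iv) compute $\mathrm{Var}(T)$.*

**Proof:** Parts (iii) and (iv) follow from Lemmas 6.3 and 6.4 and Valiant's theorem. We reduce (iii) to each of (i) and (ii), using the sign change in Theorem 5.1 as a comparator.

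We first fix some constants, which depend only on $\alpha$. Let $F_*$ be the distribution function of $T$ in $\mathcal P(\mu_*)$. Choose rationals $0<t_1<t_*<t_2$ such that $t_*$ is the only zero of $\phi$ in $[t_1,t_2]$. By analyticity, $|\phi(t)|\ge c_0|t-t_*|^{r_0}$ on this interval for some positive constants $c_0,r_0$. Lemma 4.1 and bisection therefore compute $t_*$ and $F_*(t_*)$ in polynomial time; the evaluation of $F_*$ is covered by the proof of that lemma.

Choose rationals $0<\underline\gamma<\overline\gamma$ such that the $\alpha$-quantile of $\mathrm{Exp}(\underline\gamma)$ lies in $(t_*,t_2)$ and that of $\mathrm{Exp}(\overline\gamma)$ lies in $(t_1,t_*)$. Choose a rational $\beta\in(0,1)$ so small that both statements survive any uniform perturbation of the distribution function by at most $\beta$.

Now take an instance $(F,t)$ of (iii). Multiply all its rates by a rational approximation $\sigma$ of $t/t_*$. The new network has distribution function $\tilde F(s)=F(\sigma s)$, and

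$$|\tilde F(t_*)-F(t)|\le\Lambda|\sigma t_*-t|.$$

It thus suffices to compute $\tilde F(t_*)$. Let $\nu$ be the total external rate of the rescaled network.

Form the disjoint union of this network, the network $\mathcal P(\mu_*)$, and an isolated node. Give the isolated node arrival rate $(1+\nu)(1-\beta)/\beta$ and a service rate that exceeds this by $\gamma\in[\underline\gamma,\overline\gamma]$. The sojourn time in the union has distribution function

$$H_\gamma(s)=\beta\,\frac{F_*(s)+\nu\tilde F(s)}{1+\nu}+(1-\beta)(1-e^{-\gamma s}).\tag{14}$$

By the choice of constants, its quantile $q_\alpha$ always lies in $(t_1,t_2)$, and $H_{\gamma_*}(t_*)=\alpha$ for a unique $\gamma_*\in(\underline\gamma,\overline\gamma)$. Moreover, $\partial_\gamma H_\gamma(t_*)$ lies between two positive constants.

By (1), the sensitivity with respect to the node $u$ of $\mathcal P(\mu_*)$ is

$$\partial_{\mu_u}q_\alpha=-\frac{\beta\,\phi(q_\alpha)}{(1+\nu)H_\gamma'(q_\alpha)}.$$

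An answer to (i) therefore certifies either $q_\alpha\le t_*$ or $q_\alpha\ge t_*$, that is, either $\gamma\ge\gamma_*$ or $\gamma\le\gamma_*$. Bisection computes $\gamma_*$.

An answer to (ii) either decides the same comparison or shows that $|q_\alpha-t_*|$ is below a chosen tolerance. In the second case $\gamma$ is already close to $\gamma_*$, because $|H_\gamma(t_*)-\alpha|$ is at most $|q_\alpha-t_*|$ times the total rate of the union. So (ii) also allows us to compute $\gamma_*$.

Finally, solve the equation $H_{\gamma_*}(t_*)=\alpha$ for $\tilde F(t_*)$ using (14). This multiplies errors by $O((1+\nu)/\nu)$, so polynomially many digits suffice throughout. □

**Remark 6.1** *An estimate with relative error below one has the correct sign. A polynomial-time randomized method that achieved such an error for $\partial_{\mu_i}q_\alpha$, with probability at least $2/3$ in every network of Theorem 6.1, would therefore imply $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$. This includes simulation methods. The sensitivities in the reduction can be exponentially small, however. The theorem does not exclude an additive error $\varepsilon$ at a cost polynomial in $1/\varepsilon$, which is the aim of the estimators in [7, 10, 11, 14].*

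## Conclusion

We have determined exactly when sojourn times along a path in a single-class, single-server Jackson network are independent, and hence for which networks the tandem formula used in [10] remains valid. With overtaking, a faster server can increase a delay quantile. In feed-forward networks with at most four nodes per route, deciding whether it does so is #P-hard, as is computing the law or the variance of the sojourn time to high precision. Two questions remain open: how large the adverse effect can be, and which routing graphs exclude it for all rates.

## References

[1] Boxma, O. J., Daduna, H., 1990. Sojourn times in queueing networks. In *Stochastic Analysis of Computer and Communication Systems*, H. Takagi, Ed., North-Holland, 401–450.

[2] Burke, P. J., 1969. The dependence of sojourn times in tandem M/M/s queues. *Operations Research*, 17, 754–755.

[3] Cohen, J. E., Kelly, F. P., 1990. A paradox of congestion in a queuing network. *Journal of Applied Probability*, 27, 730–734.

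[4] Dumas, V., 1997. A multiclass network with non-linear, non-convex, non-monotonic stability conditions. *Queueing Systems*, 25, 1–43.

[5] Fayolle, G., Iasnogorodski, R., Mitrani, I., 1983. The distribution of sojourn times in a queueing network with overtaking: reduction to a boundary problem. In *Performance '83*, North-Holland.

[6] Foley, R. D., Kiessler, P. C., 1989. Positive correlations in a three-node Jackson queueing network. *Advances in Applied Probability*, 21, 241–242.

[7] Fu, M. C., Hong, L. J., Hu, J. Q., 2009. Conditional Monte Carlo estimation of quantile sensitivities. *Management Science*, 55, 2019–2027.

[8] Gamarnik, D., 2007. On the undecidability of computing stationary distributions and large deviation rates for constrained random walks. *Mathematics of Operations Research*, 32, 257–265.

[9] Hagstrom, J. N., 1988. Computational complexity of PERT problems. *Networks*, 18, 139–147.

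[10] Heidergott, B., Volk-Makarewicz, W., 2013. A measure-valued differentiation approach to sensitivity analysis of quantiles. Tinbergen Institute Discussion Paper TI 2013-082/III. Journal version in *Mathematics of Operations Research*, 41, 2016.

[11] Hong, L. J., 2009. Estimating quantile sensitivities. *Operations Research*, 57, 118–130.

[12] Kelly, F. P., 1979. *Reversibility and Stochastic Networks*. Wiley, Chichester.

[13] Lelarge, M., 2007. Tail asymptotics for monotone-separable networks. *Journal of Applied Probability*, 44, 306–320.

[14] Liu, G., Hong, L. J., 2009. Kernel estimation of quantile sensitivities. *Naval Research Logistics*, 56, 511–525.

[15] Massey, W. A., 1984. An operator-analytic approach to the Jackson network. *Journal of Applied Probability*, 21, 379–393.

[16] Melamed, B., 1982. Sojourn times in queueing networks. *Mathematics of Operations Research*, 7, 223–244.

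[17] Reiman, M. I., Simon, B., 1989. Open queueing systems in light traffic. *Mathematics of Operations Research*, 14, 26–59.

[18] Simon, B., Foley, R. D., 1979. Some results on sojourn times in acyclic Jackson networks. *Management Science*, 25, 1027–1034.

[19] Valiant, L. G., 1979. The complexity of computing the permanent. *Theoretical Computer Science*, 8, 189–201.

[20] Walrand, J., Varaiya, P., 1980. Sojourn times and the overtaking condition in Jacksonian networks. *Advances in Applied Probability*, 12, 1000–1018.

## Appendix

### A.1 Proof of Lemma 4.1

Record the queue lengths, the node of the tagged customer and the number of customers ahead of him. For $F_P$, record his stage as well. This is a Markov chain that is absorbed in a state $\dagger$ when he finishes. Its generator $Q$ is linear in the rates and has norm at most $2\Lambda$ on bounded functions. The distribution function is the average of $e^{tQ}1_\dagger$ over the initial state. It is therefore entire in $t$, with the stated bound on its derivatives.

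The density is the expected absorption rate, so it is at most $\Lambda$. It is positive because, at any time $t>0$, the tagged customer is in his last service with positive probability.

The series $\sum_\eta|\pi(\eta)|$ converges uniformly for complex rates near the given ones. This proves joint analyticity. Cauchy's estimate then bounds the $k$-th Taylor coefficients in $t$ of $F$ and $\partial_{\mu_i}F$ by $C^{k+1}/k!$, where $C$ depends on the network.

Finally, $Q^k1_\dagger$ depends on the counts in the state only through their truncations at level $k+1$. For a fixed network it is thus a table of size polynomial in $k$. Its entries are polynomials in $\mu_i$, which can be computed recursively in polynomial time. The initial probabilities of the truncated states are explicit. Hence the $k$-th Taylor coefficients of $F$ and $\partial_{\mu_i}F$ can be computed exactly in time polynomial in $k$. On a fixed bounded interval, $O(N)$ terms give accuracy $2^{-N}$ for both functions. □

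### A.2 Proof of Lemma 6.2

The function $\Phi(y)=\Psi(y/(32B))$ has Taylor coefficients bounded by $32^{-k}$. On $[0,1]$ it differs from its Taylor polynomial of degree $M-1$ by at most $2\cdot32^{-M}$. We therefore know this polynomial at the points $j/M$ to within $3\cdot32^{-M}$.

The absolute values of the coefficients of the $j$-th Lagrange basis polynomial sum to at most $(2M)^{M-1}/((j-1)!\,(M-j)!)$. Summing over $j$ gives

$$\frac{(4M)^{M-1}}{(M-1)!}\le(4e)^M\le16^M.$$

Interpolation thus recovers each of the first $M$ coefficients of $\Phi$ to within $3\cdot2^{-M}$. Multiplying the $k$-th one by $(32B)^k$ proves the claim. □
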